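# Is One Scientist Ever Enough? On the Necessity of Isolation in Expanding-Frontier Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A discovery system can spend its experimental budget through one belief state or divide it among isolated states. When division wins, one may suspect that the single state merely had a poorly chosen acquisition rule. We show that on an expanding frontier this is false for every *Luce rule*, meaning every rule that gives each candidate a priority and a weight computed from its own evidence. On any hypothesis graph with large expansion $\gamma$ and no guidance towards the target, one state needs $\exp(\gamma^{\Omega(1)})$ experiments, uniformly over these rules. Isolated copies of the same rule nearly attain the minimax cost of an unrestricted controller. On the one-edit graph of all scopes, this separates a polynomial budget from a stretched-exponential one. On a $d$-ary frontier with a target at depth $K$, reaching the optimal cost takes exponentially many states. Thompson sampling and LUCB-style acquisition need $d^{K+o(K)}$ states however large the budget is. For softmax acquisition we determine the whole tradeoff between budget and state count. The optimal number of scientists and the price of pooling are exponentials of the two Kullback–Leibler divergences between one explicit pair of distributions.

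## 1 Introduction

An experiment can settle one hypothesis and make several others testable. A productive search therefore accumulates open questions faster than it answers them, and must keep choosing which to pursue.

Anonymous (2026) formalise this process in the `ISLAND` model and ask how many persistent epistemic states should share a budget. Their simulations show isolated states overtaking a pooled state. Their crossover theorems concern surrogate processes, in which some initial commitments are assumed to fail or isolated trajectories are assumed to advance faster. This leaves open whether isolation is needed in the search process itself, how much it can save, and how many states it takes.

There is also a competing explanation. On NK landscapes, Jiang et al. (2026) find that a well-tuned single agent is at least as compute-efficient as a cohort. If the same held here, a better acquisition score would remove any need for several scientists. An analysis of one particular rule cannot exclude this possibility.

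We therefore analyse a whole class of rules at once. The obstruction is that evidence about a hypothesis does not record how long it has waited. Lines of inquiry that happen to advance early produce descendants, which then crowd out the remaining lines. Isolation limits how many descendants a lucky line can produce.

**Contributions.**

1. **Sufficiency.** Isolated copies of any Luce rule come close to the minimax cost of discovery, on every graph of bounded branching and in every world (Theorem 3.1).
2. **Necessity.** Pooling fails on every strongly expanding graph without guidance, for all Luce rules and for Thompson sampling (Theorem 3.2). On trees the loss compounds with depth, and exponentially many states are required (Theorem 3.4).
3. **An exact law.** For softmax acquisition on trees we find the exponent of the optimal state count at every exponential budget. This result allows heterogeneous effects, informative evidence, and shared or diverse priors (Theorem 3.5).

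Related work is discussed in App. A and proofs are in App. B.

## 2 Expanding-Frontier Discovery

**World and hypothesis graph.** Hypotheses form a connected, locally finite graph with neighbourhoods $\Gamma(h)$ and a known seed $o$. Every other hypothesis has an effect $\mu_h$ in a compact set $\mathcal U$ that excludes the threshold $\tau$. It is true if $\mu_h>\tau$. The target $H^\star$ is a true hypothesis with fixed effect $\mu_+$, and $o=v_0,\dots,v_K=H^\star$ is a shortest path to it.

The graph has *branching at most $d$*, where $d\ge2$, if $o$ has at most $d$ neighbours and every other hypothesis has at most $d+1$. It is *$(\gamma,B)$-expanding* if
$$|R\cup\Gamma(R)|\ge1+\gamma|R|\quad\text{for every connected }R\ni o\text{ with }|R|\le B+1. \tag{1}$$

The $d$-ary tree $\mathbb T_d$ has both properties, with $\gamma=d$ and any $B$. It can be realised by scopes: give each node two fixed variables and one variable for each non-root node on its root path. One-edit adjacency then adds only edges between siblings, which do not affect exposure. Truncating the tree beyond the reach of the budget changes nothing.

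A world is *unguided* if the non-target effects are i.i.d. from a fixed law, in which case probabilities are averaged over them. It is *flat* if they all equal one value below $\tau$.

**Observations and beliefs.** A test of $h$ returns an independent $\mathcal N(\mu_h,\sigma^2)$ observation. A state has independent priors $\mathcal N(\mu_0(h),\sigma^2/\kappa)$. The prior means are i.i.d. across hypotheses and states, with a compactly supported law $\nu$. A point mass $\nu$ gives identical priors. The *record* of $h$ after $j$ tests is $r_j=(\mu_0(h),Y_1,\dots,Y_j)$.

**Resolution and frontier expansion.** Fix $m\ge1$ and $0<\eta_-<\frac12<\eta_+<1$. A hypothesis is resolved at the first count $N\ge m$ at which its posterior probability of truth is at least $\eta_+$ (acceptance) or at most $\eta_-$ (rejection). Initially $\Gamma(o)$ is exposed, and resolving $h$ exposes $\Gamma(h)$.

The *candidates* are the exposed, unresolved hypotheses other than $o$. Thus we retire resolved hypotheses, whereas Anonymous (2026) allow them to be retested. A retest never exposes anything.

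**Acquisition rules.** A *Luce rule* consists of a measurable priority $p(r)\in\mathbb R$ and a measurable weight $w(r)\in(0,\infty)$. Among the candidates of highest priority, it selects one with probability proportional to weight. This is the form taken by Luce's choice axiom when zero probabilities are allowed (Luce, 1959; Cerreia-Vioglio et al., 2021).

A Luce rule is *positive* if $p$ is constant. It is a *softmax rule* if, in addition, $w$ is bounded away from $0$ and $\infty$. Uniform selection and softmax over posterior entropy are softmax rules. Maximising any fixed index of a candidate's posterior, with random ties, is a Luce rule. So is the LUCB-style rule of Anonymous (2026) with random ties, since its lexicographic priority has two discrete coordinates followed by one real coordinate. Thompson sampling, which selects the largest of independent posterior draws, is treated separately.

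**Budget and objective.** Let $F(t)$ be the probability that one state accepts $H^\star$ within $t$ tests. Let $J(B,M)$ be the probability that some state does so when $M$ isolated states, all starting from $o$, divide $B$ tests as evenly as possible. Let $M^\star(B)$ be any maximiser. Budgets are rounded to integers. Unless stated otherwise, constants $c,C>0$ depend only on $(\sigma,\tau,\kappa,m,\eta_\pm,\nu,\mathcal U)$.

## 3 Theoretical Analysis

### 3.1 Isolation makes every Luce rule nearly optimal

Place the target uniformly at depth $K$ in a flat $\mathbb T_d$. Observations do not depend on its location until it is tested. Hence every controller, however it uses memory or communication, succeeds with probability at most $B/d^K$. Isolation nearly meets this benchmark.

**Theorem 3.1 (Sufficiency of isolation).** *Consider any Luce rule, any graph with branching at most $d$, and any fixed effects in $\mathcal U$. Put*
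$$B_0=K^3d^{C}D^K,\qquad D=\begin{cases}d&\text{in a flat world},\\ d\,e^{C\sqrt{\log d}}&\text{in general}.\end{cases}$$
*There is a local budget $t\le B_0$ with $F(t)\ge t/B_0$. Consequently, for every $B\ge B_0$,*
$$J(B,\lfloor B/t\rfloor)\ge1-e^{-B/(2B_0)}.$$

The constants do not depend on the rule, which may even prefer the least informative candidates. Knowledge of $t$ is not essential. Dividing the budget equally among the local budgets $1,2,4,\dots$ costs a factor $O(\log B)$, as in Luby et al. (1993).

### 3.2 No Luce rule repairs pooling

**Theorem 3.2 (Failure of pooling).** *Fix $\eta>0$ and the effect law of an unguided world. There are $c>0$ and $\gamma_0$ with the following property. On every $(\gamma,B)$-expanding graph with $\gamma\ge\gamma_0$ and $B\le\exp(\gamma^c)$, wherever the target lies,*
$$J(B,1)\le\eta .$$
*This holds simultaneously for:*

*(a) every Luce rule;*

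*(b) Thompson sampling, if $m\ge2$ or $\nu$ is atomless;*

*(c) every history-dependent rule that gives equal probability to all untested candidates, if $m=1$ and $\nu$ is a point mass.*

In (a), the rule may be tuned with full knowledge of the graph, the effect law and the budget. The two theorems give a separation on the one-edit hypothesis graph itself, once its arity cap is removed.

**Corollary 3.3 (Open-ended scopes).** *Let the hypotheses be all subsets of size at least two of $n$ variables, adjacent under one addition, deletion or replacement. Fix $K$ and $\eta>0$, and consider an unguided world. For large $n$, under every rule in (a) or (b), one state succeeds with probability at most $\eta$ using $\exp(n^c)$ tests. Suitably many isolated states succeed with probability at least $1-\eta$ using $n^{O(K)}$ tests in total.*

### 3.3 Depth and the number of states required

Let $\bar n=\mathbb E N$ be the mean number of tests needed to resolve a non-target hypothesis.

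Call a rule *hard* if it is Thompson sampling as in (b), or a Luce rule whose bottleneck priority $\min_{j<N}p(r_j)$ has an atomless law. The LUCB-style rule is hard when $\nu$ is atomless, because each of its priorities $p(r_j)$ is then atomless.

**Theorem 3.4 (Exponentially many states are necessary).** *Consider an unguided world on $\mathbb T_d$, with $d$ fixed and $K\to\infty$.*

*(i) For every $b<\bar n\,(d^{1/\bar n}-1)$ there is $c>0$ such that, for large $K$, every Luce rule satisfies*
$$J(B,M)\le Me^{-cK}\qquad\text{for all }B\le e^{bK}.$$

*(ii) Every fixed hard rule satisfies $\sup_tF(t)\le d^{-K+o(K)}$. In a flat world, some $t=e^{o(K)}$ has $F(t)\ge d^{-K-o(K)}$.*

The exponent in (i) always exceeds the optimal exponent $\log d$. With $d=48$ and $\bar n$ close to $2$, pooling costs more than the cube of the optimum. The bound increases as $\bar n$ falls, so it is strongest when experiments are most decisive.

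Part (ii) says that, to exponential order, a state with an unlimited budget does no better than one blind guess of the path. A success ceiling is an assumption in the commitment surrogate of Anonymous (2026). Here the search produces one itself, and under Thompson sampling it does so with identical priors.

### 3.4 The exact budget-dependent tradeoff

Fix a softmax rule on $\mathbb T_d$. We now allow guidance. The effects and prior means of $v_1,\dots,v_{K-1}$ are i.i.d., but their laws may differ from the off-path laws. Write $\mathbb E_\star$ for the on-path expectation and $\bar n_\star=\mathbb E_\star N$.

The *mark* $\zeta_h$ contains what all states have in common about $h$. It is $\mu_h$ under diverse priors and $(\mu_h,\mu_0(h))$ under shared priors. In this subsection $F$, $J$ and $M^\star$ are conditional on the marks.

With independent standard exponentials $E_j$, define the *delay* of a hypothesis by
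$$X=\sum_{j=0}^{N-1}\frac{E_j}{w(r_j)}. \tag{2}$$
Let $\alpha$ solve $d\,\mathbb Ee^{-\alpha X}=1$ for an off-path hypothesis. For an on-path hypothesis, let $P_\zeta$ be the law of $V=\alpha X$ given its mark. Define
$$Q_\zeta(dv)\propto e^{-v}P_\zeta(dv),\qquad \Lambda(\theta)=\mathbb E_\star\log\!\int e^{-\theta v}P_\zeta(dv),\qquad I(a)=\sup_{\theta\ge0}\{-\theta a-\Lambda(\theta)\}.$$

**Theorem 3.5 (How many scientists).** *The following limits hold as $K\to\infty$, in probability over the marks.*

*(i) For $0\le\rho<b$, the success probability $J(e^{bK},e^{\rho K})$ tends to $1$ if $\rho>I(b-\rho)$ and to $0$ if $\rho<I(b-\rho)$.*

*(ii) The critical budget exponent for non-vanishing success is $b_{\rm pool}=\mathbb E_\star V$ with one state, and $b_{\rm iso}=-\Lambda(1)$ with the best number of states. The latter is attained only at the state exponent*
$$\rho^\star=\mathbb E_\star\mathrm{KL}(Q_\zeta\|P_\zeta)>0.$$
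*Moreover,*
$$b_{\rm pool}-b_{\rm iso}=\mathbb E_\star\mathrm{KL}(P_\zeta\|Q_\zeta)>0,\qquad b_{\rm pool}\ge\bar n_\star\big(e^{b_{\rm iso}/\bar n_\star}-1\big).$$

*(iii) With $a^\star=b_{\rm iso}-\rho^\star>0$, for every $b>0$,*
$$K^{-1}\log M^\star(e^{bK})\to\max\{b-a^\star,0\}.$$

The best local budget is thus $e^{a^\star K+o(K)}$, and further resources should buy further states. By Jensen's inequality, sharing the priors increases $b_{\rm iso}$, unless the prior mean has no influence on $\mathbb E_\star[e^{-V}\mid\mu,\mu_0]$. Prior diversity therefore has an exponential value of its own, although isolation helps without it.

**Example.** Take a flat world and uniform selection, in the limit of decisive experiments where $N=m$. Then $X$ is Gamma distributed, $\alpha=d^{1/m}-1$, and
$$b_{\rm pool}=m(d^{1/m}-1),\qquad b_{\rm iso}=\log d,\qquad a^\star=m(1-d^{-1/m}).$$
The exponent in Theorem 3.4(i) is attained in this limit.

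## 4 Discussion

**How many scientists?** On a flat $\mathbb T_d$, up to factors $e^{o(K)}$, the answer is as follows.

| Rule | Budget for one state | Budget with isolation | States needed at that budget |
|---|---|---|---|
| Any Luce rule | at least $e^{K\bar n(d^{1/\bar n}-1)}$ | $d^K$ | at least $e^{cK}$ |
| Softmax | $d^Ke^{K\,\mathrm{KL}(P\Vert Q)}$ | $d^K$ | $e^{K\,\mathrm{KL}(Q\Vert P)}$ |
| Hard rules | no budget suffices | $d^K$ | $d^K$ |

**Limitations.** The lower bounds require a frontier that keeps expanding throughout the budget. They do not apply once a finite hypothesis space saturates. Priors are independent across hypotheses, there is one seed, and resolved hypotheses are retired. Theorem 3.1 does not cover Thompson sampling, for which the optimal exponent is proved only on flat trees. Optimality is minimax: in guided worlds, a controller that combines evidence along paths may do better.

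**Implications and future directions.** A single breadth-first state also achieves cost $O(d^K)$. It escapes the lower bounds because it uses the age of a candidate. A designer who wants one state must therefore go outside the class of Luce rules, for instance by using age or ancestry. Isolation achieves nearly the same cost while leaving the rule untouched. It remains open how much states can communicate before this benefit is lost.

## References

Aldous, D. and Shepp, L. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.

Angel, O., Goodman, J., den Hollander, F. and Slade, G. Invasion percolation on regular trees. *Annals of Probability*, 2008.

Anonymous. How many scientists? On epistemic diversity in expanding-frontier discovery. Submission to ICLR 2027, 2026.

Athreya, K. B. and Karlin, S. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics*, 1968.

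Barlow, M. T., Pemantle, R. and Perkins, E. A. Diffusion-limited aggregation on a tree. *Probability Theory and Related Fields*, 1997.

Cerreia-Vioglio, S., Lindberg, P. O., Maccheroni, F., Marinacci, M. and Rustichini, A. A canon of probabilistic rationality. *Journal of Economic Theory*, 2021.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

Formentin, M. and Swart, J. M. The limiting shape of a full mailbox. *ALEA*, 2016.

Fraigniaud, P., Korman, A. and Rodeh, Y. Parallel exhaustive search without coordination. *STOC*, 2016.

Hart, S. A note on the edges of the $n$-cube. *Discrete Mathematics*, 1976.

Jiang, T. et al. On the science of autonomous research and discovery I. arXiv:2612.15488, 2026.

Kingman, J. F. C. The first birth problem for an age-dependent branching process. *Annals of Probability*, 1975.

Luby, M., Sinclair, A. and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

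Luce, R. D. *Individual Choice Behavior*. Wiley, 1959.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

Orseau, L., Lelis, L., Lattimore, T. and Weber, T. Single-agent policy tree search with guarantees. *NeurIPS*, 2018.

Park, J., Kontonis, V., Garg, S., Krishnamurthy, A. and Papailiopoulos, D. Scaling discovery through test-time communication. arXiv:2609.21032, 2026.

Platnick, D. et al. Breadth-first search vs. restarting random walks for escaping uninformed heuristic regions. arXiv:2511.09549, 2025.

# Supplementary Information

## A Related Work

**Organisation of discovery.** The model and the question come from Anonymous (2026). Jiang et al. (2026) compare tuned agents with cohorts on NK landscapes, where an agent keeps one current solution and has no accumulating frontier. Park et al. (2026) analyse the benefit of sharing verified progress in a stagewise model.

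**Restart and portfolio search.** Luby et al. (1993) optimise restarts for a given runtime law and construct a universal schedule. Orseau et al. (2018) and Platnick et al. (2025) compare systematic tree search with restarted single-path sampling. Fraigniaud et al. (2016) bound the cost of non-coordination when every location is accessible from the start.

**Growth processes and priority queues.** The exponential clocks used below go back to Athreya and Karlin (1968); see Barlow et al. (1997) for their use in growth on trees. The growth rate $\alpha$ and exponential tilting are standard for branching processes (Kingman, 1975). Starvation below a critical priority is known for invasion percolation (Angel et al., 2008) and overloaded queues (Formentin and Swart, 2016). For deterministic indices, Theorem 3.4(ii) is essentially that phenomenon, and Lemma B.3 extends it to Thompson sampling. The extremal role of Gamma delays parallels Aldous and Shepp (1987). An exponential of a divergence also gives the sample size in importance sampling (Chatterjee and Diaconis, 2018).

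**Distinction.** The contributions here are the bounds that hold uniformly over acquisition rules, the resulting separation between pooling and isolation, and the exact tradeoff between budget and state count.

## B Formal Analysis and Proofs

### B.1 Stories and clocks

Sample observations in advance. The *story* of a hypothesis is $(\mu_0,Y_1,\dots,Y_N)$, and its *opening* is $\omega=(\mu_0,Y_1,\dots,Y_{m-1})$. A subscript $\mu$ specifies its effect.

**Lemma B.1 (Evidence).** *Let $\mu,\mu'\in\mathcal U$, let $f(\omega)\in[0,1]$, and let $0<\varepsilon\le1$.*

1. *$\mathbb E_\mu[e^{cN}\mid\mu_0]\le C$.*
2. *$\Pr_\mu(N=m\mid\omega)\ge c$.*
3. *$\mathbb E_{\mu'}f\ge e^{-C/\varepsilon}(\mathbb E_\mu f)^{1+\varepsilon}$.*
4. *$\mathbb E_{\mu'}[f;\ \text{accepted at test }m]\ge c(\mathbb E_\mu f)^C$.*

*Proof.* (1) If $N>n\ge m$, the posterior mean after $n$ tests is within $C/\sqrt n$ of $\tau$. Since $\mathcal U$ is separated from $\tau$, this has probability at most $Ce^{-cn}$.

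(2) Given $\omega$, the values of $Y_m$ that leave the hypothesis unresolved form an interval of fixed length.

(3) Under $\mu'$, the likelihood ratio of the openings has $L^{1+1/\varepsilon}$ norm $\exp\{(m-1)(\mu-\mu')^2/(2\sigma^2\varepsilon)\}$. Apply Hölder's inequality and $f^{1+\varepsilon}\le f$.

(4) Let $u=\mathbb E_{\mu'}f$, which we may assume positive. With probability at least $1-u/2$, all entries of $\omega$ have absolute value at most $C\sqrt{\log(e/u)}$. Given such an opening, acceptance follows from $Y_m\ge C'\sqrt{\log(e/u)}$, which has probability at least $cu^{C''}$. The left side is thus at least $cu^{C''+1}/2$. Now use (3). □

**Lemma B.2 (Reduction to clocks).** *(i) For every Luce rule there are positive rules whose values $F(t)$ converge to its own, for each $t$.*

*(ii) A positive rule can be realised in continuous time as follows. From its exposure, each hypothesis waits the successive times $E_j/w(r_j)$ between its tests, independently of the others. It is therefore resolved after the delay (2).*

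*Proof.* For (i), use the weights $we^{kp}$ with $k\to\infty$. Given all stories, there are finitely many possible sequences of $t$ selections, and the probability of each converges. Apply dominated convergence.

For (ii), memorylessness shows that the next clock to ring is chosen with probability proportional to its current weight. □

### B.2 Proof of Theorem 3.1

It suffices to treat positive rules with constants independent of the rule. Indeed, only finitely many $t\le B_0$ are possible, so we may pass to a subsequence in Lemma B.2(i).

**Choice of time scale.** Let $\mathcal U_0$ consist of the common effect in a flat world, and let $\mathcal U_0=\mathcal U$ otherwise. Choose $\alpha>0$ so that
$$\sup_{\mu\in\mathcal U_0}\mathbb E_\mu e^{-\alpha X}=q:=\frac{K}{(K+1)d}.$$
To see that this is possible, let $X'\le X$ be the sum of the first $m$ terms of (2), and put $f(\omega)=\mathbb E[e^{-\alpha X'}\mid\omega]$. The supremum is convex in $\alpha$, hence continuous on $(0,\infty)$. It tends to $1$ at zero. It tends to $0$ at infinity, by Lemma B.1(3) applied to $f$ with $\mu'$ fixed.

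We have $\sup_\mu\mathbb E_\mu f\ge q$, and $X=X'$ when $N=m$. Parts (2) and (3) of Lemma B.1, with $\varepsilon=(\log 2d)^{-1/2}$, therefore give
$$\mathbb E_{\mu'}e^{-\alpha X}\ge q\,e^{-C\sqrt{\log d}}\qquad(\mu'\in\mathcal U).$$
In a flat world, the intermediate hypotheses have $\mathbb Ee^{-\alpha X}=q$ exactly.

**A fast path.** Let $S=\sum_{j=1}^KX_{v_j}$, and let $A$ be the event that the target's story ends in acceptance at test $m$. Use independence, Lemma B.1(4) for the target, and $(K/(K+1))^K\ge1/e$. This gives
$$\mathbb E[e^{-\alpha S};A]\ge u:=d^{-C}D^{-K}.$$
Put $L=\log(1/u)$, so that $K\log2\le L\le CK\log d$. Let $A'=A\cap\{\sum_jN_{v_j}\le C_1L\}$. By Lemma B.1(1), a large $C_1$ ensures $\Pr(A\setminus A')\le u/4$. Hence
$$\int_0^\infty e^{-y}\Pr(\alpha S\le y,\,A')\,dy=\mathbb E[e^{-\alpha S};A']\ge\frac{3u}4 .$$
The range $y>L+2$ contributes at most $u/4$. So some $y\ge0$ satisfies
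$$\Pr(\alpha S\le y,\,A')\ge\frac{u\,e^y}{2(L+2)}. \tag{3}$$

**Cost away from the path.** Trace the exposure of an off-path hypothesis backwards until the path is reached. If the hypothesis is exposed by time $y/\alpha$, it ends a chain $h_1,\dots,h_\ell$ of distinct off-path hypotheses, with $h_1$ adjacent to some $v_j$ and
$$\alpha(X_{h_1}+\dots+X_{h_{\ell-1}})\le y .$$
There are at most $(K+1)d^\ell$ possible chains of length $\ell$. Each satisfies the inequality with probability at most $e^yq^{\ell-1}$.

Let $U$ be the sum of $N_{h_\ell}$ over all chains satisfying it. Then $U$ bounds the number of off-path tests by time $y/\alpha$. It is independent of the stories and clocks on the path, and
$$\mathbb EU\le C(K+1)e^y\sum_{\ell\ge1}d^\ell q^{\ell-1}=Cd(K+1)^2e^y .$$

With probability at least $1/2$, independently of the event in (3), $U$ is at most twice this bound. On both events, the target is accepted by time $y/\alpha$, after at most $t=\lceil C'dK^2e^y\rceil$ tests. Thus $F(t)/t\ge cu/(dK^3\log d)\ge1/B_0$, after enlarging the constant in $B_0$. Since $F\le1$, also $t\le B_0$.

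Finally, for $B\ge B_0$ there are $\lfloor B/t\rfloor\ge B/(2t)$ independent states with at least $t$ tests each. This gives the bound on $J$. □

### B.3 Starvation and growth in the null world

The *null world* is the unguided world in which the target's effect is drawn like all the others. The two worlds agree until the target is exposed.

In the null world, number the non-seed hypotheses in order of exposure, breaking ties in a fixed order. Their stories and clocks form an i.i.d. sequence, since the identity of each is determined before its own data are used. Extend the sequence by independent copies if necessary. By (1), after $r\le B$ resolutions at least $\gamma(r+1)$ hypotheses are exposed.

**Lemma B.3 (Starvation).** *Fix a hard rule, an effect law, and $u,\delta>0$ with $u+5\delta<1$. There are $c,C>0$ such that the following holds for all large $n_0$, in the null world on every $(1/u,B)$-expanding graph.*

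*Reveal each story at exposure. There is a stopping time, the* alarm*, which occurs with probability at most $Ce^{-cn_0}$. Suppose a hypothesis is exposed at a step after which at least $n_0$ hypotheses are exposed. Given the past, excluding its own story, it is resolved before the alarm and within $B$ tests with probability at most $u+5\delta$.*

*Proof.* We first construct classes of *good* and *bad* stories with
$$\Pr(\text{good})\ge u+\delta,\qquad\Pr(\text{not bad})\le u+4\delta .$$
Each bad story will contain a *critical record* $r_j$ with $j<N$. Whenever at least $k\ge2$ good candidates are present, this record will be selected with probability at most $C/(k\log^2k)$.

For a Luce rule, call a story good if its bottleneck priority is in the top $(u+\delta)$-quantile, and bad otherwise. A bad story's bottleneck record is never selected while a good candidate is present.

For Thompson sampling, let $\hat\mu_i$ be the posterior mean after $i$ tests. The pair $(N,\hat\mu_{N-1})$ is atomless. So there are $j\ge0$ and $y\in\mathbb R$ for which
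$$\{N-1<j\}\cup\{N-1=j,\ \hat\mu_j\ge y\}$$
has probability in $(u+\delta,u+2\delta)$. Call a story good if it lies in this event and $\min_{i<N}\hat\mu_i\ge-A$. Call it bad in either of two cases:

- $N-1=j$ and $\hat\mu_j<y-\varepsilon$, with critical record $r_j$;
- $N-1>j$ and $\hat\mu_{j+1}\le A$, with critical record $r_{j+1}$.

Large $A$ and small $\varepsilon$ give the required probabilities.

Put $s=\sigma/\sqrt{\kappa+j}$, and let $\bar\Phi$ be the standard normal tail. Posterior variance strictly decreases with the count. Hence, for all large $z$, every good candidate draws above $y+sz$ with probability at least $\bar\Phi(z)$. A critical record does so with probability at most $\bar\Phi(z+\varepsilon/s)\le e^{-\varepsilon z/s}\bar\Phi(z)$.

For large $k$, choose $z$ with $\bar\Phi(z)=2\log k/k$, so that $z\ge\sqrt{\log k}$. A critical record can win only if it exceeds $y+sz$ or all good candidates fall below that level. This has probability at most
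$$\frac{2\log k}{k}e^{-(\varepsilon/s)\sqrt{\log k}}+k^{-2}\le\frac{C}{k\log^2k}.$$

Now sound the alarm when the number $n$ of exposed hypotheses is at least $n_0$ and either fewer than $(u+\delta/2)n$ of them are good or $\sum_{i\le n}N_i>2\bar nn$. Chernoff bounds, summed over $n\ge n_0$, bound its probability by $Ce^{-cn_0}$.

Consider a step before the alarm, with $t<B$ tests completed and $n\ge n_0$. At most $un$ hypotheses are resolved, and $t\le2\bar nn$. The number of good candidates is therefore at least
$$k_t=\frac\delta2\max\{n_0,\,t/(2\bar n)\}.$$
A bad hypothesis passes its critical record with probability at most $\sum_tC/(k_t\log^2k_t)\le C'/\log n_0$. This is at most $\delta$ for large $n_0$. □

**Lemma B.4 (Growth, uniformly in the rule).** *Consider a positive rule in the null world on $\mathbb T_d$, and let $T_n$ be the $n$-th exposure time. Let $1/\delta$ be an integer with $1/d+6\delta<1$, and define $\alpha_\delta$ by $\mathbb Ee^{-\alpha_\delta X}=1/d+5\delta$. Put $n_1=n_0/\delta$. With probability at least $1-Ce^{-cn_0}$, where $c,C$ depend only on $\delta$,*
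$$\alpha_\delta(T_n-T_{n_1})\le\log n\qquad\text{for all }n\ge n_0 .$$

*Proof.* Rescale time so that $\alpha_\delta=1$, and let $G$ be the continuous distribution function of $X$. Each resolution exposes $d$ hypotheses, so
$$\#\{i\le n:\ T_i+X_i<T_n\}\le n/d. \tag{4}$$

Divide $\{1,\dots,n\}$ into the blocks $((k-1)\delta n,k\delta n]$. The empirical distribution function of $\ell$ samples has uniform error above $\epsilon$ with probability at most $2e^{-2\ell\epsilon^2}$ (Massart, 1990). So, outside an event of probability $Ce^{-cn_0}$, the following holds for every $n\ge n_0$ and every $s$: each block contains at least $\delta n(G(s)-\delta)$ delays below $s$.

Inserting this in (4) gives $\sum_k\delta\,G(T_n-T_{\lceil k\delta n\rceil})\le1/d+\delta$. This is a Riemann sum of a monotone function with values in $[0,1]$, so
$$\int_0^1G(T_n-T_{\lceil zn\rceil})\,dz\le1/d+2\delta. \tag{5}$$

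We claim that $T_n-\log n\le T_{n_1}-\log n_0$ for all $n\ge n_0$. This is clear for $n\le n_1$. At a first violation $n>n_1$, we would have $T_n-T_i\ge\log(n/i)$ for all $n_0\le i\le n$. For $z\ge\delta$, the index $i=\lceil zn\rceil$ satisfies $i\ge n_0$ and $i/n\le z+\delta$. The integral in (5) would then be at least
$$\int_{2\delta}^1G(-\log z)\,dz\ge\mathbb Ee^{-X}-2\delta=1/d+3\delta,$$
a contradiction. □

### B.4 Proofs for Section 3.2

*Proof of Theorem 3.2.* The story law under $\mu_+$ is absolutely continuous with respect to the null story law, because Gaussian densities are positive. Its density is a fixed integrable function, independent of the rule and the graph. It therefore suffices to make the null probability of resolving $H^\star$ within $B$ tests uniformly small.

**(a)** By Lemma B.2 we may take the rule to be positive. Let $\gamma\ge16$ and $\delta=\gamma^{-1/2}$, and choose $s$ with $\Pr(X\le s)=\delta$. Put $n_k=2^k\lceil\gamma\rceil$. Outside an event of probability at most $\sum_ke^{-\delta n_k/8}$, at least $\delta n_k/2$ of the first $n_k$ delays are at most $s$, for every $k\ge0$. The exceptional probability tends to zero as $\gamma\to\infty$.

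Let $s_B$ be the time of test $B$. At least $n_0$ hypotheses are exposed at time zero. Suppose that $n_k$ are exposed by time $ks$ and that $(k+1)s\le s_B$. By time $(k+1)s$, the number resolved is at least $\delta n_k/2\ge2^{k+1}$ and at most $B$. By (1), at least $\gamma\delta n_k/2\ge n_{k+1}$ are then exposed. Induction gives
$$s_B\le Ls,\qquad L=1+\log_2B .$$

To be resolved, the target must therefore have delay at most $Ls$. Substituting $E_j\mapsto LE_j$ in the exponential densities gives
$$\Pr(X\le Ls\mid\text{story})\le L^N\Pr(X\le s\mid\text{story}).$$
Hence, for every $\ell$,
$$\Pr(X\le Ls)\le L^\ell\gamma^{-1/2}+\Pr(N>\ell).$$
Choose $\ell$ to make the last term small, and take $c=1/(4\ell)$. Since $L\le3\gamma^c$, the first term tends to zero. None of these choices depends on the rule.

**(b)** Apply Lemma B.3 with small $u$ and $\delta$, with $\gamma\ge1/u$, and with $n_0=\lceil\gamma\rceil$. At least $n_0$ hypotheses are exposed from the start. The null probability is thus at most $u+5\delta+Ce^{-c\gamma}$.

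**(c)** Let $q=\Pr(N=1)>0$. Call a test *fresh* if its hypothesis was untested. The number $R_k$ of resolutions among the first $k$ fresh tests is a sum of i.i.d. Bernoulli$(q)$ variables. Before the next fresh test, at least $\gamma(1+R_k)-k$ candidates are untested.

For large $\gamma$, this count is at least $\gamma/2$ when $k<\lceil\sqrt\gamma\rceil$. For all larger $k$ we have $R_k\ge qk/2$, except with probability $Ce^{-c\sqrt\gamma}$, and the count is then at least $q\gamma k/4$. Fresh tests are uniform on the untested candidates. So the target is tested with probability at most
$$\frac{2\lceil\sqrt\gamma\rceil}{\gamma}+\frac{4(1+\log B)}{q\gamma}+Ce^{-c\sqrt\gamma},$$
which tends to zero. □

*Proof of Corollary 3.3.* The branching is at most $d=n^2$. Let $|R|\le e^{\sqrt n}+1$ and $A=R\cup\Gamma(R)$, so that $\log_2|A|\le2\sqrt n$ for large $n$.

Every scope has at least $n-2$ neighbours by addition or deletion. Thus $A$ spans at least $(n-2)|R|/2$ hypercube edges. Any subset $A$ of a hypercube spans at most $\frac12|A|\log_2|A|$ edges (Hart, 1976). Therefore $|A|\ge(n-2)|R|/(2\sqrt n)$, and the graph is $(\sqrt n/4,e^{\sqrt n})$-expanding. Theorem 3.2 gives the lower bound.

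For Luce rules, Theorem 3.1 gives the upper bound for every realisation of the effects. For Thompson sampling, consider $m$ consecutive tests of each of $v_1,\dots,v_K$. With probability at least $c^K$, their openings are bounded by a constant, each is resolved at test $m$, and the last is accepted. At each step the at most $Kd$ competitors are untested. With probability at least $1/2$ they all draw below $C\sqrt{\log(Kd)}$, and the required candidate exceeds this level with probability at least $(Kd)^{-C'}$. Hence $F(mK)\ge n^{-O(K)}$ for all effects, and $n^{O(K)}$ states suffice. □

### B.5 Proof of Theorem 3.4

Since $J(B,M)\le MF(B)$, the upper bounds follow from bounds on the null probability that one state exposes $v_K$.

**(i)** Take a positive rule, and rescale time so that $\alpha_\delta=1$. Apply Lemma B.4 with $n_0=\lfloor\delta^2K\rfloor$, so that $n_1\le\delta K$. The exposure index of $v_j$ is at least $j$. If $v_K$ is exposed within $B$ tests, its index is at most $d(B+1)$. On the event of the lemma, this forces
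$$\sum_{j=n_1}^{K-1}X_{v_j}\le\log(d(B+1)).$$
For every $\theta>0$, it follows that
$$F(B)\le Ce^{-cK}+(d(B+1))^\theta\,(\mathbb Ee^{-\theta X})^{(1-\delta)K}. \tag{6}$$

We now bound the last factor uniformly in the rule. Put $A=\sum_{j<N}1/w(r_j)$ and $A'=\min\{A,1/\delta\}$. We have
$$\mathbb E[e^{-\theta X}\mid\text{story}]=\prod_{j<N}\big(1+\theta/w(r_j)\big)^{-1}\le\frac1{1+\theta A'}. \tag{7}$$
At $\theta=1$, the product is at least $(1+A/N)^{-N}$ by the arithmetic–geometric mean inequality. Also, $(1+A'/N)^{-N}\le\delta$ when $A>1/\delta$. Hence $\mathbb E(1+A'/N)^{-N}\le1/d+6\delta$.

The function $(N,a)\mapsto N\log(1+a/N)$ is jointly concave. Jensen's inequality gives $(1+\mathbb EA'/\bar n)^{-\bar n}\le1/d+6\delta$, that is,
$$\mathbb EA'\ge b_\delta:=\bar n\big((1/d+6\delta)^{-1/\bar n}-1\big).$$

Take $\theta=\delta^2$. Then $\theta A'\le\delta$, and (7) yields $\mathbb Ee^{-\theta X}\le\exp\{-\theta b_\delta/(1+\delta)\}$. Choose $\delta$ so small that $(1-\delta)b_\delta/(1+\delta)>b$. For $B\le e^{bK}$, the bound (6) is then exponentially small, with constants independent of the rule. Lemma B.2 extends it to all Luce rules.

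**(ii)** Let $p_k$ be the null probability that $v_k$ is ever exposed. Apply Lemma B.3 with $u=1/d$ and $n_0=K^2$. Its constants do not depend on $B$.

Consider the first step at which at least $n_0$ hypotheses are exposed. At most $n_0+d$ are then exposed, so by symmetry $v_j$ is among them with probability at most $(n_0+d)d^{-j}$. Condition on the last such $v_j$, and apply the lemma successively to $v_{j+1},\dots,v_{k-1}$. For $k\le K$,
$$p_k\le Ce^{-cK^2}+\sum_{j=1}^k(n_0+d)\,d^{-j}(1/d+5\delta)^{k-j-1}.$$
Since $\delta$ is arbitrary, the expected number $Z=\sum_{k=1}^Kd^kp_k$ of hypotheses ever exposed at depths up to $K$ is $e^{o(K)}$. In particular, $\sup_tF(t)\le p_K\le Zd^{-K}$.

For the lower bound, note that the null process makes infinitely many resolutions, so it eventually resolves a hypothesis at depth $K$. Until then it tests only hypotheses at depths up to $K$. A story is independent of whether its hypothesis is exposed, so this takes at most $\bar nZ$ tests in expectation.

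Put $t=\lceil2\bar nZ\rceil$. By Markov's inequality and symmetry, the event $A$ that $v_K$ receives $m$ of the first $t$ tests has null probability at least $d^{-K}/2$. In particular $p_K\ge d^{-K}/2$.

Let $f(\omega)$ be the probability of $A$ given that $v_K$ is ever exposed and has opening $\omega$. This function is the same in the flat and null worlds, and its null mean is at least $1/(2Z)$. By Lemma B.1(4),
$$F(t)\ge p_K\cdot c\,(2Z)^{-C}=d^{-K-o(K)}.\qquad\square$$

### B.6 Proof of Theorem 3.5

Constants here may also depend on $d$, the rule, and the on-path and off-path laws.

**Preliminaries.** The weights are bounded. So, uniformly in the mark, $V$ has an exponential moment, is at least a fixed multiple of $E_0$, and falls below any given $v>0$ with probability at least some $c(v)>0$. It follows that $\Lambda$ is smooth and strictly convex, with $\Lambda(\theta)\to-\infty$ and $\Lambda(\theta)/\theta\to0$ as $\theta\to\infty$.

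Thus $-\Lambda'$ decreases from $\mathbb E_\star V$ to $0$. The function $I$ is continuous on $(0,\infty)$, tends to infinity at $0$, and vanishes exactly on $[\mathbb E_\star V,\infty)$.

Let $W(s)$ count the tests made by time $s$ in an off-path subtree whose root is exposed at time zero. Averaging over marks, for every $\varepsilon\in(0,1)$,
$$\mathbb EW(s)\le C_\varepsilon e^{(1+\varepsilon)\alpha s},\qquad \lim_{s\to\infty}\Pr\big(W(s)\le e^{(1-\varepsilon)\alpha s}\big)=0. \tag{8}$$
The first bound follows by summing Chernoff bounds over depths, since $d\,\mathbb Ee^{-(1+\varepsilon)\alpha X}<1$. For the second, apply Lemma B.4 after the root is resolved. There $T_{n_1}$ is almost surely finite, $n_0$ is arbitrarily large, and $\alpha_\delta\to\alpha$ as $\delta\to0$. Each test exposes at most $d$ hypotheses, so the growth of exposures transfers to tests.

We next show that, for every $a>0$,
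$$K^{-1}\log F(e^{aK})\to-I(a)\quad\text{in probability}. \tag{9}$$

**Upper bound.** Put $k=\lceil\varepsilon K\rceil$ and $s=aK/((1-\varepsilon)\alpha)$. Choose one off-path child of each of $v_0,\dots,v_{k-1}$. Their subtrees start no later than the exposure of $v_k$.

If the target is exposed within $e^{aK}$ tests, then either $\sum_{j=k}^{K-1}X_{v_j}\le s$, or all $k$ subtrees have $W(s)\le e^{aK}$. By independence and (8), the second event has unconditional probability $o(1)^k$, which decays faster than any exponential in $K$. Markov's inequality gives the same conclusion conditionally on the marks, with probability tending to one.

By a Chernoff bound and the law of large numbers for the marks, the first event has conditional probability at most
$$\exp\Big\{K\Big(\frac{\theta a}{1-\varepsilon}+(1-\varepsilon)\Lambda(\theta)+o(1)\Big)\Big\}.$$
Let $\varepsilon\to0$ and optimise over $\theta$.

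**Lower bound.** Take $0<a'<\min\{a,\mathbb E_\star V\}$, and choose $\theta$ with $-\Lambda'(\theta)=a'$. Choose $\varepsilon$ with $(1+\varepsilon)(a'+\varepsilon)<a$.

Tilt each on-path law $P_\zeta$ by $e^{-\theta v}$. The tilted variances are uniformly bounded, and the average of the tilted means tends to $a'$. Under the tilt, $\sum_{j=1}^{K-1}V_{v_j}=(a'+o(1))K$ with probability tending to one. Undoing the tilt gives
$$\Pr\Big(\sum_{j=1}^{K-1}V_{v_j}\le(a'+\varepsilon)K\ \Big|\ \text{marks}\Big)\ge e^{-KI(a')-o(K)} .$$

We impose three further conditions.

- The target is accepted at test $m$ with delay at most $1$. This is independent of the other hypotheses and has probability at least $c$.
- The path uses at most $K^2$ tests. This fails with probability at most $e^{-cK^2}$ for large $K$.
- The off-path subtrees use at most $e^{aK}/2$ tests by time $(a'+\varepsilon)K/\alpha+1$, even if all are started at time zero. Given the marks, this is independent of the path. There are at most $d(K+1)$ subtrees, so by (8) its conditional probability tends to one.

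Together these give $F(e^{aK})\ge e^{-KI(a')-o(K)}$. Letting $a'\uparrow\min\{a,\mathbb E_\star V\}$ proves (9). If $a>\mathbb E_\star V$, the same argument without tilting shows that $F(e^{aK})$ stays bounded away from zero.

**Allocation.** Given the marks, states are independent, so $1-J=\prod_i(1-F(B_i))$. With (9), this proves (i) and identifies $b_{\rm pool}$.

The target's story ends in rejection with probability at least $c$, so $F\le1-c$. Hence $-\log(1-J)$ is within constant factors of $\sum_iF(B_i)$. For $B=e^{bK}$ and $B/M=e^{aK}$, its exponent is therefore
$$b-a-I(a).$$
Since $F$ is monotone and $I$ is continuous, the convergence is uniform over $a\in[a_0,b]$ for each $a_0>0$. For $a<a_0$ the exponent is at most $b-I(a_0)$, which tends to $-\infty$ as $a_0\to0$.

The convex function $a+I(a)$ has its unique minimum at $a^\star=-\Lambda'(1)$, where it equals $-\Lambda(1)$. The optimal $a$ thus converges to $\min\{a^\star,b\}$, which proves (iii). It also follows that $b_{\rm iso}=-\Lambda(1)$ and $\rho^\star=\Lambda'(1)-\Lambda(1)$.

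Finally, $\log(dQ_\zeta/dP_\zeta)(v)=-v-\log\int e^{-v'}P_\zeta(dv')$. Integrating under $Q_\zeta$ and under $P_\zeta$ gives the two divergence identities. Both divergences are positive because $P_\zeta$ is atomless. Jensen's inequality, first over stories given the mark and then as in App. B.5, gives
$$b_{\rm iso}\le\mathbb E_\star\sum_{j<N}\log\Big(1+\frac{\alpha}{w(r_j)}\Big)\le\bar n_\star\log\Big(1+\frac{b_{\rm pool}}{\bar n_\star}\Big),$$
which is the last inequality in (ii). □
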